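\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Exact Distortion of Constrained RLHF\\ with Heterogeneous Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained reinforcement learning from human feedback seeks the best policy for a target population among those that give each of $m$ protected groups a prescribed level of welfare. Its standard guarantees treat each group as a single Bradley--Terry annotator. We let the members of every group have arbitrary utilities in $[0,B]$ and determine the best factor, or distortion, within which jointly feasible welfare floors can be met. With one binary label per annotator, the optimal distortion is exactly $(m+1)\frac B2\coth\frac B2$. In the worst case, no method improves on ignoring the floors and serving each group with probability $1/(m+1)$. A second independent label from the same annotator removes the dependence on $m$ and gives distortion at most $2+0.59B$. A tie option also removes it, whereas a complete Plackett--Luce ranking does not. For every model of pairwise answers and every number of labels per annotator, we identify the optimal distortion, uniformly in $m$, as the exact value of a one-dimensional approximation problem. An offline algorithm attains this value. With two labels, its statistical error under general function approximation and single-policy coverage is independent of $B$ and has optimal order.
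\end{abstract}

\section{Introduction}
\begin{table}[t]
\centering
\caption{Guarantees for welfare objectives and constraints in RLHF.}
\label{tab:comparison}
\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Work} & \textbf{Group members} & \textbf{Floors} & \textbf{Guarantee}\\
\midrule
\citet{dai} & Identical & Yes & Empirical\\
\citet{wachi} & Identical & Yes & Finite-sample\\
\citet{latham} & Identical & Yes & Finite-sample\\
\citet{golz}, one label & Arbitrary & No & Distortion $=\frac B2\coth\frac B2$\\
\midrule
This paper, one label & Arbitrary & Yes & Distortion $=(m+1)\frac B2\coth\frac B2$\\
This paper, two labels & Arbitrary & Yes & Distortion $\le 2+0.59B$ for all $m$\\
This paper, any answer model & Arbitrary & Yes & Exact distortion as $m\to\infty$\\
\bottomrule
\end{tabular}
\end{table}

\emph{Reinforcement learning from human feedback} (RLHF) turns pairwise comparisons into a policy \citep{christiano,ouyang}. A deployed policy affects many groups of people, and a gain for one group may be a loss for another. Constrained RLHF responds by optimizing one reward while keeping the others above fixed thresholds \citep{dai,wachi}. \citet{latham} interpret these thresholds as welfare floors for protected groups. They prove that offline data suffice to meet the floors when each group is represented by one Bradley--Terry oracle.

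The members of a real group disagree with each other, and then the group's vote shares do not determine its welfare \citep{sith,shirali}. A minority that cares a great deal can be cancelled by a majority that barely cares. For one population and no constraints, \citet{golz} measured the resulting loss by the \emph{distortion}, the worst-case ratio of optimal to achieved welfare. With utilities in $[0,B]$ and one label per person, they showed that the optimal distortion is $\frac B2\coth\frac B2$.

We ask how much of a welfare floor can be guaranteed when every group is heterogeneous. Let $W_j(\pi)$ be the average utility of group $j$ under a policy $\pi$, and let $\pi_0$ be the reference policy. The problem is
\begin{equation}\label{eq:primal}
\max_{\pi\in\Pi}\;W_1(\pi)\quad\text{s.t.}\quad W_j(\pi)\ge W_j(\pi_0)+\Delta_j,\qquad j=2,\dots,m+1.
\end{equation}
All groups share one policy. We assume that the floors can be met simultaneously, so any shortfall is due to missing information. A learner has distortion $D$ if it secures a $1/D$ fraction of every floor and of the optimal target welfare.

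We make three contributions, summarized in Table~\ref{tab:comparison}. First, for every model of pairwise answers and every number of labels per annotator, we determine the optimal distortion uniformly in $m$ (Theorem~\ref{thm:main}). The lower bound allows adaptive queries, and the upper bound uses only offline data. Second, we show that Bradley--Terry feedback changes qualitatively between one label and two (Theorem~\ref{thm:bt}). With one label the distortion is exactly $m+1$ times the unconstrained value. With two it is bounded for any number of groups. Third, we give an algorithm that attains the optimal distortion by regression and one convex program, with a finite-sample guarantee whose error term cannot be improved for two labels (Theorem~\ref{thm:finite} and Proposition~\ref{prop:stat}).

\section{Related Work}
Three lines of work bear on our results.

\textbf{Constrained and Offline RLHF:}
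Safe RLHF \citep{dai}, stepwise alignment \citep{wachi} and the dual method of \citet{latham} fit one reward for each criterion. Recent work treats last-iterate convergence \citep{li} and safe exploration \citep{chen}, again with one latent reward for each criterion. \citet{chakraborty} optimize the welfare of the worst-off group, and \citet{wojtowicz} express welfare floors as linear constraints. Offline guarantees under partial coverage go back to \citet{zhu}. We follow \citet{huang} in controlling distribution shift through the $\chi^2$ divergence.

\textbf{Distortion:}
The notion is due to \citet{procaccia}. Our model of a single group is that of \citet{golz}, with the added requirement that several labels from one person be conditionally independent. We reuse two of their ideas: hiding a good response behind balanced votes, and bounding the distortion of Nash learning \citep{munos} by linearizing the logistic link. \citet{alipour} bound the distortion of classical voting rules under probabilistic voting, and \citet{brodkey} give groupwise distortion guarantees. Our benchmark is a set of jointly feasible floors for one shared policy. To our knowledge, its optimal distortion has not been determined before.

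\textbf{Richer Feedback:}
\citet{aiyer} study how many repeated comparisons are needed for ranking under heterogeneity. \citet{echenique} recover average preferences from response times. For linear utilities and queries in arbitrary directions, \citet{ge} show that one comparison per voter identifies average welfare, while two comparisons or one graded comparison identify higher moments. We assume no such structure, and two labels do not identify welfare in our model. The duality between approximation and moment matching that we use is a standard tool in functional estimation \citep{lepski,wu}. The new steps are the one-sided approximation problem that governs welfare floors, and the algorithm and hard instance that meet at its value.

\section{Formulation}
Let $\X$ and $\A$ be finite sets of prompts and responses. Prompts follow a known distribution $d_0$. Both $d_0$ and the known reference policy $\pi_0$ have full support. The class $\Pi$ is a known compact convex set of policies containing $\pi_0$, such as a KL ball or the set of all policies. We write $\E_\pi$ for expectation over $x\sim d_0$ and $a\sim\pi(\cdot\mid x)$, and put $t_\pm=\max\{\pm t,0\}$.

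Group $1$ is the target population and groups $2,\dots,m+1$ are protected, where $m\ge1$. Group $j$ is an unknown and arbitrary distribution $P_j$ over utility functions $u:\X\times\A\to[0,B]$, with $B>0$ known. Its welfare is
\[
W_j(\pi)=\E_{u\sim P_j}\E_\pi[u(x,a)].
\]
The learner is given the required improvements $\Delta_j\ge0$.

\begin{assumption}[Feasibility]\label{as:feas}
Problem~\eqref{eq:primal} has a feasible policy.
\end{assumption}

Let $\pi^*$ solve \eqref{eq:primal}. Define the benchmarks $J_1=W_1(\pi^*)$ and $J_j=W_j(\pi_0)+\Delta_j$ for $j\ge2$. Thus $W_j(\pi^*)\ge J_j$ for all $j$.

\begin{assumption}[Answer model]\label{as:answer}
An annotator with utility $u$ answers a query $(x,a,a')$ with a label $y$ from a finite set $\mathcal Y$. The label has a known law $p(y\mid t)$ that is continuous in the gap $t=u(x,a)-u(x,a')$. There is a permutation $y\mapsto\bar y$ with $p(\bar y\mid t)=p(y\mid -t)$. Each annotator answers $K$ queries, independently given $u$.
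\end{assumption}

The model of \citet{bt} has $\mathcal Y=\{-1,1\}$ and $p(y\mid t)=1/(1+e^{-yt})$. In that model
\[
\E[y\mid t]=z(t)\coloneqq\tanh(t/2),
\]
and we abbreviate $z_B=z(B)$.

A \emph{learner} draws $N$ independent annotators from each group, asks each of them $K$ queries, possibly adaptively, and returns $\widehat\pi_N\in\Pi$. An \emph{offline} learner does not choose the queries. For each annotator it receives a triple $(x,a,a')\sim d_0(x)\pi_0(a\mid x)\pi_0(a'\mid x)$ and $K$ labels of that triple.

\begin{definition}[Distortion]
A learner has distortion at most $D\ge1$ if, on every instance satisfying Assumption~\ref{as:feas},
\[
\liminf_{N\to\infty}\E\,W_j(\widehat\pi_N)\ge J_j/D,\qquad j=1,\dots,m+1.
\]
For fixed $p$, $K$ and $B$, let $D_m$ be the infimum of such $D$ over all learners. We use the conventions $\inf\emptyset=\infty$ and $1/\infty=0$.
\end{definition}

\paragraph{Scope of assumptions.}
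Comparisons do not reveal welfare levels, and the learner is not told $W_j(\pi_0)$. We therefore use floors relative to the baseline, a variant noted by \citet{latham}. If each group consists of identical Bradley--Terry annotators, one label identifies all gaps and these floors can be met in the limit. Nonnegative utilities are the usual normalization for distortion. Conditional independence of the labels is a substantive assumption. Section~\ref{sec:ext} shows that the two queries need not be identical, and that the dependence on $m$ returns if all of a person's answers come from one fixed ranking.

\section{Analysis}
We first describe the bounds on welfare that $K$ labels provide. We then use duality to show that no learner can do better than the best of these bounds allows. Proofs are in Appendix~\ref{app:proofs}.

\subsection{Welfare Estimation}
A \emph{score} is a function $\psi:\mathcal Y^K\to\mathbb R$. The means of scores form a finite-dimensional space of functions on $[-B,B]$,
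\[
\F=\bigl\{t\mapsto\E[\psi(y_1,\dots,y_K)\mid t]\bigr\},
\]
which contains the constants. For Bradley--Terry labels, $\F$ consists of the polynomials in $z(t)$ of degree at most $K$. If $\F$ contained the identity, welfare differences would have unbiased estimates. In general we settle for a score that overestimates every gap by a bounded relative amount.

\begin{definition}[Approximation constants]
A triple $(f,\alpha_+,\alpha_-)\in\F\times\mathbb R^2$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
0\le f(t)-t\le\alpha_+t_++\alpha_-t_-\qquad\text{for all }|t|\le B.
\end{equation}
Define
\begin{align*}
\Gamma&=\inf\{1+\alpha_++\alpha_-:\ (f,\alpha_+,\alpha_-)\text{ is admissible}\},\\
\Gamma_+&=\inf\{\gamma:\ \text{some }f\in\F\text{ satisfies }t\le f(t)\le\gamma t\text{ on }[0,B]\}.
\end{align*}
\end{definition}

Admissibility forces $\alpha_\pm\ge0$, and $1\le\Gamma_+\le\Gamma\le\infty$. Given a score $\psi$ with mean $f$, let
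\[
g_j(x,a)=\E_{a'\sim\pi_0(\cdot\mid x)}\E_{u\sim P_j}\,f\bigl(u(x,a)-u(x,a')\bigr).
\]
This is the regression function of $\psi$ on $(x,a)$ in the offline data of group $j$.

\begin{lemma}\label{lem:sandwich}
If $(f,\alpha_+,\alpha_-)$ is admissible, then for every policy $\pi$ and every group $j$,
\[
W_j(\pi)\ \le\ W_j(\pi_0)+\E_\pi g_j\ \le\ (1+\alpha_+)W_j(\pi)+\alpha_-W_j(\pi_0).
\]
\end{lemma}

By the left inequality, $\pi^*$ satisfies all the observable constraints $\E_\pi g_j\ge\Delta_j$, however many there are. By the right inequality, if $\pi$ satisfies such a constraint, then group $j$ has substantial welfare under $\pi$ or under $\pi_0$. One mixture of these two policies therefore serves every group.

\subsection{Dual Problem Analysis}
Write $\nu(f)=\int f\,d\nu$. Two measures \emph{agree on} $\F$ if they give every $f\in\F$ the same integral. Two such distributions of gaps cannot be told apart with $K$ labels per annotator.

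\begin{lemma}\label{lem:dual}
If $\Gamma<\infty$, the infimum defining it is attained. Moreover, whether or not $\Gamma$ is finite:
\begin{enumerate}[label=(\alph*)]
\item If $0<\gamma<\Gamma-1$, there are finitely supported probability measures $\nu,\nu'$ on $[-B,B]$ that agree on $\F$ and satisfy $\nu(t_+)=\nu(t_-)$ and $\nu'(t)>\gamma\,\nu(t_+)$.
\item If $0<\gamma_+<\Gamma_+$, there are finitely supported probability measures $\mu,\mu'$ on $[0,B]$ that agree on $\F$ and satisfy $\mu'(t)>\gamma_+\,\mu(t)$.
\end{enumerate}
\end{lemma}

Our main result combines the two lemmas.

\begin{theorem}\label{thm:main}
For every answer model, every $K\ge1$, every $B>0$ and every $m\ge1$,
\[
\frac1\Gamma\ \le\ \frac1{D_m}\ \le\ \frac1\Gamma+\frac{1-1/\Gamma}{(m+1)\,\Gamma_+}.
\]
In particular,
\[
\sup_{m}D_m=\lim_{m\to\infty}D_m=\Gamma.
\]
If $\Gamma<\infty$, the offline Algorithm~\ref{alg:main} has distortion at most $\Gamma$ for every $m$. If $\Gamma=\infty$, then $D_m\ge(m+1)\Gamma_+$. The lower bound on $D_m$ holds on strictly feasible instances with a single prompt.
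\end{theorem}

Thus the distortion is either bounded in $m$ or grows at least linearly. In the hard instance, each group has its own block of responses. All groups but one also gain from responses outside their block, with gaps drawn from $\nu'$. The remaining group has gaps drawn from $\nu$, so it answers in the same way but gains nothing from those responses. The learner cannot tell which group this is. The pair $\mu,\mu'$ further hides the best response inside that group's block.

\subsection{Bradley--Terry Labels}
Let
\[
\kappa=\max_{t>0}\frac{z(t)^2}{t}\approx0.2913,\qquad c_B=\frac{B-2z_B}{z_B^2}.
\]

\begin{theorem}\label{thm:bt}
Suppose that the labels follow the Bradley--Terry model.
\begin{enumerate}[label=(\alph*)]
\item If $K=1$, then for every $m\ge1$ and $B>0$,
\[
D_m=(m+1)\,\frac B2\coth\frac B2 .
\]
\item If $K=2$, the score $\psi=y_1+y_2+c_B\,y_1y_2$ attains $\Gamma$, and
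\[
\Gamma=1+\sup_{0<t\le B}\frac{c_Bz(t)^2+2z(t)}{t}+\sup_{0<t\le B}\frac{c_Bz(t)^2-2z(t)}{t}.
\]
Moreover, $2\kappa B-1\le\Gamma\le2\kappa B+2$ and $\frac{m+1}{m+4}\,\Gamma\le D_m\le\Gamma$.
\end{enumerate}
\end{theorem}

The value in part (a) is attained by running Nash learning separately for each group and mixing the results uniformly. This learner never looks at the floors. With one label per annotator, knowing the floors and knowing that they are compatible is therefore worthless in the worst case. In part (b), the term $y_1y_2$ records whether an annotator agrees with themselves. Its mean $z(t)^2$ detects strong preferences even when their directions cancel across the group.

Beyond the second label, the gain is only logarithmic.

\begin{proposition}\label{prop:largeK}
For Bradley--Terry labels, let $\lambda=\max\{1,B/(2\log K)\}$. As $K\to\infty$, uniformly in $B>0$,
\[
\Gamma=(1+o(1))\left(\lambda+1-\frac1\lambda\right).
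\]
\end{proposition}

\section{Algorithm}
Suppose that $\Gamma<\infty$. Fix an admissible triple with $1+\alpha_++\alpha_-=\Gamma$ and a score $\psi$ with mean $f$, and let $S=\max|\psi|$. Algorithm~\ref{alg:main} regresses the score, solves the constrained problem with the fitted functions as rewards, and mixes the solution with the reference policy.

\begin{algorithm}[t]
\caption{Score regression with reference mixing}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Offline data; score $\psi$ with constants $\alpha_\pm$; regression class $\G$; compact convex set $\Pi'\subseteq\Pi$; tolerance $\varepsilon$
\FOR{$j=1$ to $m+1$}
\STATE $\widehat g_j\gets\arg\min_{g\in\G}\sum_{i=1}^N\bigl(g(x_i,a_i)-\psi(y_{i,1},\dots,y_{i,K})\bigr)^2$, using the data of group $j$
\ENDFOR
\STATE $\widetilde\pi\gets\arg\max\{\E_\pi\widehat g_1:\ \pi\in\Pi',\ \E_\pi\widehat g_j\ge\Delta_j-\varepsilon\text{ for all }j\ge2\}$, or $\pi_0$ if this is infeasible
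\STATE \textbf{Return} $\widehat\pi=\bigl((1+\alpha_+)\widetilde\pi+\alpha_-\pi_0\bigr)/(1+\alpha_++\alpha_-)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cert}
Suppose that $\pi^*\in\Pi'$ and $|\E_\pi(\widehat g_j-g_j)|\le\varepsilon$ for all $\pi\in\Pi'$ and all $j$. Then $W_j(\widehat\pi)\ge(J_j-2\varepsilon)/\Gamma$ for all $j$.
\end{lemma}

We measure coverage by the convex function $\mathcal C(\pi)=\E_\pi[\pi(a\mid x)/\pi_0(a\mid x)]$.

\begin{theorem}\label{thm:finite}
Let $\G$ be a finite class of functions bounded in absolute value by $S$ that contains $g_1,\dots,g_{m+1}$, and suppose that $\mathcal C(\pi^*)\le C$. For $0<\delta<1$, put
\[
r_N=\sqrt{\frac{C\log((m+1)|\G|/\delta)}{N}}.
\]
Run Algorithm~\ref{alg:main} with $\Pi'=\{\pi\in\Pi:\mathcal C(\pi)\le C\}$ and $\varepsilon=8Sr_N$. With probability at least $1-\delta$,
\[
W_j(\widehat\pi)\ge\frac{J_j}{\Gamma}-\frac{16S}{\Gamma}\,r_N\qquad\text{for all }j.
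\]
For two Bradley--Terry labels, $16S/\Gamma\le88$ for every $B$.
\end{theorem}

The bound involves neither a Slater margin nor the curvature of the logistic link. Its proof does not use independence between the datasets of different groups, so groups may overlap and share annotators. The error term has the right order in $C$, $\log|\G|$ and $N$, even after the factor $\Gamma$ is conceded.

\begin{proposition}\label{prop:stat}
Consider two Bradley--Terry labels with $B\ge1$. Let $C\ge(2\Gamma)^4$, $n\ge1$ and $N\ge Cn\log C$ be integers. There is a class $\G$ with $|\G|\le C^n+1$ such that every offline learner, on some instance satisfying the hypotheses of Theorem~\ref{thm:finite}, has
\[
\E\,W_1(\widehat\pi)\le\frac{J_1}{\Gamma}-\frac1{21}\sqrt{\frac{Cn\log C}{N}}.
\]
\end{proposition}

\section{Example}
A small instance shows where the factor $m+1$ comes from. Take one prompt, responses $0,1,\dots,m+1$, and a reference policy concentrated near response $0$. Let $B=\log19$ and $\tau=\log(13/7)$, so that $z_B=0.9$ and $z(\tau)=0.3$. Call a population \emph{divided over $i$} if a quarter of it values only response $i$, at $B$, and the rest values every response except $i$, at $\tau$. A single label from this population is a fair coin for every query. Yet its average gain from replacing response $0$ by $i$ is $v=B/4-3\tau/4\approx0.27$.

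Fix an unknown index $i\ge1$. Half of each group $j$ values only response $j$, at $v$. The other half has zero utility if $j=i$, and is divided over $i$ otherwise. Response $i$ improves every group by $v/2$ over response $0$, and no other response gives group $i$ anything. With one label, the law of the data does not depend on $i$. For some $i$, the learner therefore plays response $i$ with probability at most $1/(m+1)$.

With two labels on the pair $(i,0)$, each group $j\ne i$ has $\E[y_1y_2]=0.135$, whereas an indifferent group would have $0$. This reveals $i$. For this value of $B$, Theorem~\ref{thm:bt} gives a worst-case distortion of about $1.64(m+1)$ with one label, and $\Gamma\approx2.01$ with two.

\section{Extensions}\label{sec:ext}
\subsection{Ties and Other Links}
The failure of one binary label does not depend on the logistic link. If $\mathcal Y=\{-1,1\}$, $\bar y=-y$ and $K=1$, then every $f\in\F$ with $f(0)=0$ is odd. An odd function with $f(t)\ge t$ on $[-B,B]$ is the identity. Hence $D_m\ge m+1$ for every link that is not affine.

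In the other direction, suppose that $\F$ contains a $C^2$ function $o$ with $o'(0)\ne0$ and a Lipschitz function $e$ with $e(0)=0$ and $e(t)\ge t^2$. By Taylor's theorem, $f=(o-o(0))/o'(0)+Le$ satisfies \eqref{eq:adm} for large $L$ and suitable $\alpha_\pm$, so $\Gamma<\infty$. This covers two probit labels. It also covers a \emph{single} label in the tie model of \citet{davidson}, where $p(\pm1\mid t)\propto e^{\pm t/2}$ and $p(0\mid t)\propto\vartheta$ with $\vartheta>0$. There we take $e$ to be a multiple of $p(0\mid0)-p(0\mid t)$. When $\vartheta=2$, this label is distributed as the average of two Bradley--Terry labels at gap $t/2$. Rescaling Theorem~\ref{thm:bt}(b) then gives $D_m\le2+\kappa B$ for all $m$.

\subsection{Distinct Pairs and Complete Rankings}
An annotator who sees the same pair twice may simply repeat the first answer. Two different pairs that share one response are enough, at the cost of a constant factor.

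\begin{proposition}\label{prop:distinct}
Suppose that each annotator receives a prompt $x$ and independent responses $a,a',a''\sim\pi_0(\cdot\mid x)$, and gives conditionally independent Bradley--Terry labels $y_1$ for $(a,a')$ and $y_2$ for $(a,a'')$. Let $\alpha_\pm$ be the optimal constants for $K=2$, and define from the data of group $j$
\[
g_j(x,a)=\E[y_1+y_2+c_By_1y_2\mid x,a]+6c_B\,\E[y_1y_2].
\]
Then Lemma~\ref{lem:sandwich} holds with $\alpha_-$ replaced by $\alpha_-+6\kappa c_B$. Consequently, distortion $2+8\kappa B$ is attainable for every $m$.
\end{proposition}

By contrast, no number of comparisons removes the dependence on $m$ if they all come from one ranking.

\begin{proposition}\label{prop:rank}
Suppose that each annotator reports one complete Plackett--Luce ranking of $\A$ with weights $e^{u(x,a)}$. Then every learner has distortion at least $m+1$, for every $B>0$.
\end{proposition}

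\subsection{KL Penalties and Nearly Homogeneous Groups}
Let $\KL(\pi)=\E_xD_{\mathrm{KL}}(\pi(\cdot\mid x)\|\pi_0(\cdot\mid x))$ and $\eta>0$. Suppose that $\widetilde\pi$ maximizes $\E_\pi g_1-\eta\KL(\pi)$ subject to $\E_\pi g_j\ge\Delta_j$ for $j\ge2$. Over the set of all policies, this is the program of \citet{latham} with rewards $g_j$. The mixture $\widehat\pi$ in Algorithm~\ref{alg:main} still satisfies $W_j(\widehat\pi)\ge J_j/\Gamma$ for $j\ge2$. For every $\pi$ feasible in \eqref{eq:primal}, Lemma~\ref{lem:sandwich} also gives $\Gamma W_1(\widehat\pi)-\eta\KL(\widetilde\pi)\ge W_1(\pi)-\eta\KL(\pi)$. By convexity of $\KL$,
\[
W_1(\widehat\pi)-\frac{\eta}{1+\alpha_+}\KL(\widehat\pi)\ge\frac{W_1(\pi)-\eta\KL(\pi)}{\Gamma}.
\]

Two Bradley--Terry labels can also certify that one reward describes a group well, in which case the factor $\Gamma$ need not be paid. Fix any reward $r$ with values in $[0,B]$ and put $z_r=z(r(x,a)-r(x,a'))$. The observable quantity $V_j=\E[(y_1-z_r)(y_2-z_r)]$ equals $\E(z(t)-z_r)^2$, where $t$ is the annotator's own gap. Since $z'\ge1/(2\cosh^2(B/2))$ on $[-B,B]$, the Cauchy--Schwarz inequality gives
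\[
\bigl|W_j(\pi)-W_j(\pi_0)-(\E_\pi r-\E_{\pi_0}r)\bigr|\le2\cosh^2(B/2)\sqrt{\mathcal C(\pi)V_j}\qquad\text{for all }\pi.
\]

\section{Conclusion and Future Work}
When the members of a group disagree, the format of the feedback decides how well welfare floors can be enforced. With one binary label or one ranking per person, the loss grows linearly with the number of groups. With two independent labels or a tie option it stays bounded, and the optimal bound is the constant $\Gamma$. Our bounds on $D_m$ are exact for one Bradley--Terry label and in the limit of many groups. For two labels and finite $m$, they leave a factor of at most $(m+4)/(m+1)$. Closing this gap remains open, as does the case of answer models that are unknown or vary between annotators.

\newpage
\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:sandwich}}
\begin{proof}
For $b,b'\in[0,B]$ we have $(b-b')_+\le b$ and $(b-b')_-\le b'$. Hence \eqref{eq:adm} gives
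\[
b\le b'+f(b-b')\le(1+\alpha_+)b+\alpha_-b'.
\]
Put $b=u(x,a)$ and $b'=u(x,a')$, and average over $u\sim P_j$, $x\sim d_0$, $a\sim\pi(\cdot\mid x)$ and $a'\sim\pi_0(\cdot\mid x)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dual}}
\begin{proof}
Since $\F$ is finite-dimensional, there is a finite set $T_0\subset[-B,B]$, containing $\pm B$, such that each $f\in\F$ is determined by its values on $T_0$. For $\gamma>0$ and a finite set $T$ with $T_0\subseteq T\subset[-B,B]$, let $Z_T$ be the set of $(f,\alpha_+,\alpha_-)$ satisfying
\[
-f(t)\le-t\quad(t\in T),\qquad f(t)-\alpha_+t_+-\alpha_-t_-\le t\quad(t\in T),\qquad\alpha_++\alpha_-\le\gamma.
\]
The constraints at $\pm B$ give $\alpha_\pm\ge0$. Thus $\alpha_\pm$ and the values of $f$ on $T_0$ are bounded, and $Z_T$ is compact. The intersection of all the $Z_T$ is the set of admissible triples with $\alpha_++\alpha_-\le\gamma$. It is compact, which proves attainment.

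If $\gamma<\Gamma-1$, the intersection is empty. Since $Z_T\cap Z_{T'}=Z_{T\cup T'}$, some $Z_T$ is empty. Farkas' lemma gives nonnegative multipliers $\nu'$, $\nu$ and $w$ for the three families of constraints, in that order, such that
\[
\nu(f)=\nu'(f)\ \text{ for all }f\in\F,\qquad\nu(t_+)=\nu(t_-)=w,\qquad-\nu'(t)+\nu(t)+\gamma w<0.
\]
Hence $\nu(t)=0$ and $\nu'(t)>\gamma w\ge0$. Since $1\in\F$, the two measures have the same mass, which is positive. Normalizing them proves (a).

For (b), apply the same argument to the restrictions of $\F$ to $[0,B]$, with the constraints $-f(t)\le-t$ and $f(t)\le\gamma_+t$. The multipliers $\mu'$ and $\mu$ agree on $\F$ and satisfy $-\mu'(t)+\gamma_+\mu(t)<0$. They are normalized in the same way.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cert}}
\begin{proof}
By the left inequality of Lemma~\ref{lem:sandwich}, for every $j$,
\[
\E_{\pi^*}\widehat g_j\ge W_j(\pi^*)-W_j(\pi_0)-\varepsilon\ge J_j-W_j(\pi_0)-\varepsilon.
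\]
Thus $\pi^*$ is feasible for the program in Algorithm~\ref{alg:main}. It follows that $\E_{\widetilde\pi}\widehat g_j\ge J_j-W_j(\pi_0)-\varepsilon$, by feasibility of $\widetilde\pi$ for $j\ge2$ and by its optimality for $j=1$. The right inequality of Lemma~\ref{lem:sandwich} now gives
\[
\Gamma\,W_j(\widehat\pi)=(1+\alpha_+)W_j(\widetilde\pi)+\alpha_-W_j(\pi_0)\ge W_j(\pi_0)+\E_{\widetilde\pi}g_j\ge J_j-2\varepsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\emph{Upper bound.} Suppose that $\Gamma<\infty$. Run Algorithm~\ref{alg:main} with $\Pi'=\Pi$, $\varepsilon=N^{-1/4}$, and $\G$ the class of all functions. Then $\widehat g_j(x,a)$ is a sample mean of bounded scores. There are finitely many pairs $(x,a)$ and each has positive probability, so $\max_j\|\widehat g_j-g_j\|_\infty\le\varepsilon$ with probability tending to one. Lemma~\ref{lem:cert} and $W_j\ge0$ give $D_m\le\Gamma$.

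\emph{The hard instances.} The lower bound is trivial if $\Gamma=1$, so suppose that $\Gamma>1$. Fix $0<\gamma<\Gamma-1$ and $0<\gamma_+<\Gamma_+$, and take $\nu,\nu',\mu,\mu'$ from Lemma~\ref{lem:dual}. Put $\rho=\nu(t_+)/\nu'(t)$, so that $0\le\rho<1/\gamma$. Fix an integer $M\ge1$, and define $q\in(0,1)$ and $\Delta\in(0,B)$ by
\[
\Delta=\frac{q\,\mu'(t)}M=(1-q)\,\nu'(t).
\]
There is one prompt, which we omit from the notation, and $\Pi$ contains all policies. The responses are $0$ and the elements of the blocks $\A_j=\{(j,1),\dots,(j,M)\}$ for $j=1,\dots,m+1$. There is one instance for each response $(i,s)$. In that instance, a member of group $j$ has one of two roles.
\begin{itemize}
\item With probability $q$, the member is a \emph{specialist}. Draw $l$ uniformly from $\{1,\dots,M\}$. Draw $t\sim\mu'$ if $(j,l)=(i,s)$, and $t\sim\mu$ otherwise. The utility is $t$ at $(j,l)$ and $0$ elsewhere.
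\item With probability $1-q$, the member is a \emph{generalist}. Draw $t\sim\nu$ if $j=i$, and $t\sim\nu'$ otherwise. The utility is $t_-$ on $\{0\}\cup\A_j$ and $t_+$ elsewhere.
\end{itemize}
All utilities lie in $[0,B]$.

\emph{The instances are indistinguishable.} Fix the group, the role and, for a specialist, the index $l$. Every query then has gap $\epsilon t$, where $\epsilon\in\{-1,0,1\}$ depends neither on $t$ nor on the instance. For any $K$ queries, the probability of given labels is $\prod_{k=1}^Kp(y_k\mid\epsilon_kt)$. By the symmetry in Assumption~\ref{as:answer}, this function of $t$ belongs to $\F$. Its integral is therefore the same in every instance. The distribution of the role and of $l$ is also the same in every instance. The probability of a full interaction is the product of the resulting averages over annotators, multiplied by the probabilities of the learner's own choices. Hence $\bar\pi_N=\E\,\widehat\pi_N$ does not depend on $(i,s)$, provided that $\pi_0$ and the $\Delta_j$ do not.

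\emph{The floors.} Consider instance $(i,s)$, and identify responses with point-mass policies. We claim that
\begin{equation}\label{eq:gain}
W_j((i,s))-W_j(0)=\Delta\qquad\text{for every }j.
\end{equation}
For $j=i$, generalists value the two responses equally and specialists contribute $q\mu'(t)/M$. For $j\ne i$, specialists value neither response and generalists contribute $(1-q)\nu'(t_+-t_-)$. This proves \eqref{eq:gain}.

Because $\nu(t_+)=\nu(t_-)$, the generalists of group $i$ contribute $(1-q)\nu(t_+)=\rho\Delta$ to the welfare of every response. Its specialists contribute $\Delta$ at $(i,s)$, at most $\Delta/\gamma_+$ elsewhere in $\A_i$, and nothing outside $\A_i$. Therefore $W_i(0)=\rho\Delta$, and every policy satisfies
\begin{equation}\label{eq:welfare}
W_i(\pi)\le\Delta\left(\rho+\frac{\pi(\A_i)}{\gamma_+}+\pi((i,s))\right).
\end{equation}

Fix $0<\xi<1/3$. Let $\pi_0$ play a uniform response with probability $\xi\Delta/B$ and play $0$ otherwise. It has full support, and $|W_j(\pi_0)-W_j(0)|\le\xi\Delta$. Set $\Delta_j=(1-2\xi)\Delta$ for all $j\ge2$. By \eqref{eq:gain}, the response $(i,s)$ is strictly feasible. Moreover,
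\begin{equation}\label{eq:floor}
J_i\ge\Delta(\rho+1-3\xi).
\end{equation}
For $i\ge2$ this follows from the definition of $J_i$. For $i=1$ it follows from $J_1\ge W_1((1,s))=\Delta(\rho+1)$.

\emph{Averaging.} Suppose that a learner has distortion at most $D$. Apply \eqref{eq:welfare} to $\bar\pi_N$, average over the $(m+1)M$ instances, and let $N\to\infty$. With \eqref{eq:floor}, this gives
\[
\frac{\rho+1-3\xi}{D}\le\rho+\frac1{m+1}\left(\frac1{\gamma_+}+\frac1M\right).
\]
The number $\rho$ does not depend on $\xi$, $M$ or $\gamma_+$. Let $\xi\to0$, $M\to\infty$ and $\gamma_+\uparrow\Gamma_+$, and put $\omega=1/((m+1)\Gamma_+)<1$. Then
\[
\frac1D\le\frac{\rho+\omega}{\rho+1}=1-\frac{1-\omega}{1+\rho}\le1-(1-\omega)\frac{\gamma}{1+\gamma}.
\]
Letting $\gamma\uparrow\Gamma-1$ gives $1/D\le1/\Gamma+\omega(1-1/\Gamma)$, as claimed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bt}}
\begin{proof}
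(a) An element of $\F$ that vanishes at $0$ is a multiple of $z$. It is odd and is not the identity, so it cannot dominate $t$ on $[-B,B]$. Hence $\Gamma=\infty$. The ratio $2z(t)/t$ decreases from $1$ to $\ell=2z_B/B$ on $(0,B]$, so $\Gamma_+=1/\ell=\frac B2\coth\frac B2$. Theorem~\ref{thm:main} gives $D_m\ge(m+1)/\ell$.

For the upper bound, we apply the argument of \citet{golz} to each group. Let
\[
M_j(\pi,\pi')=\E_x\E_{a\sim\pi(\cdot\mid x),\,a'\sim\pi'(\cdot\mid x)}\E_{u\sim P_j}\,2z\bigl(u(x,a)-u(x,a')\bigr).
\]
Antisymmetrized sample means give a bounded skew-symmetric bilinear estimate $\widehat M_j$ that converges to $M_j$ in probability, uniformly on $\Pi\times\Pi$. By the minimax theorem, some $\pi_j\in\Pi$ satisfies $\widehat M_j(\pi_j,\pi)\ge0$ for all $\pi\in\Pi$. For $b,b'\in[0,B]$, the value $2z(b-b')$ is at most $b-b'$ if $b\ge b'$, and at most $\ell(b-b')$ otherwise. In both cases it is at most $b-\ell b'$. Hence
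\[
W_j(\pi_j)-\ell\,W_j(\pi^*)\ge M_j(\pi_j,\pi^*)\ge-\sup|\widehat M_j-M_j|.
\]
Since welfare is nonnegative, the uniform mixture of $\pi_1,\dots,\pi_{m+1}$ has distortion at most $(m+1)/\ell$.

(b) If $f$ is admissible, then $f(t)-t$ has minimum value $0$ at $t=0$. Thus $f(0)=0$ and $f'(0)=1$, so $f=2z+cz^2$ for some $c$. The expansion $t=2\sum_{k\ge0}z^{2k+1}/(2k+1)$ shows that $(t-2z)/z^2$ is increasing in $z\in(-1,1)$. Hence $f(t)\ge t$ on $[-B,B]$ exactly when $c\ge c_B$. The smallest valid $\alpha_\pm$ increase with $c$, so $c=c_B$ is optimal, with
\[
1+\alpha_+=\sup_{0<t\le B}\frac{c_Bz^2+2z}{t},\qquad\alpha_-=1+\sup_{0<t\le B}\frac{c_Bz^2-2z}{t}.
\]
This proves the formula for $\Gamma$, and the stated score has mean $f$.

We have $c_B\ge B-2z_B\ge\max\{0,B-2\}$. Also $c_B\le B$, because $B\le\sinh B=2z_B/(1-z_B^2)$. Since $0\le2z\le t$ and $z^2\le\kappa t$ for $t\ge0$, we get $\Gamma\le2+2\kappa c_B\le2+2\kappa B$. Let $t_*$ attain $\kappa$. If $B\ge t_*$, evaluating both suprema at $t_*$ gives $\Gamma\ge1+2\kappa c_B\ge2\kappa B-1$. If $B<t_*$, then $\kappa B<z(t_*)^2<1$, so $2\kappa B-1<1\le\Gamma$.

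Finally, let $\tilde f\in\F$ satisfy $t\le\tilde f(t)\le\gamma t$ on $[0,B]$. Then $\tilde f/z$ is affine in $z$. It is at least $2$ at $z=0$ and at least $B/z_B=2+c_Bz_B$ at $z=z_B$. Hence $\tilde f\ge f$ on $[0,B]$, and $\Gamma_+\ge1+\alpha_+$. For $0\le t\le B$ we have $t-2z+c_Bz^2\le2c_Bz^2\le2f$, so $\alpha_-\le2(1+\alpha_+)$. Thus $\Gamma\le3\Gamma_+$, and Theorem~\ref{thm:main} gives $1/D_m\le(1+3/(m+1))/\Gamma$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:largeK}}
\begin{proof}
Put $\Phi(\Lambda)=\Lambda+1-1/\Lambda$. On $[1,\infty)$ we have $\Phi(\Lambda)\ge\Lambda$ and $0<\Phi'\le2$. Hence $\Phi(\Lambda)=(1+o(1))\Phi(\lambda)$ whenever $\Lambda\ge1$ and $\Lambda=(1+o(1))\lambda$. Throughout, $K$ is large and the $o(1)$ terms are uniform in $B$.

\emph{Lower bound.} Let $\tau=\log(1+2K^2\log K)$, $G=e^{1/\log K}$ and $\Lambda=\max\{1,B/(\tau G)\}$. Then $\Lambda=(1+o(1))\lambda$. We show that $\Gamma\ge\Phi(\Lambda)$, which is trivial unless $B>\tau G$.

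A polynomial of degree at most $K$ that is bounded in absolute value by $1$ on $[-1,1]$ is bounded by $\cosh(K\phi)$ on $[1,\cosh\phi]$ \citep{rivlin}. Choose $\phi>0$ with $\cosh\phi=2/z(\tau)-1$, so that $\sinh^2(\phi/2)=2/(e^\tau-1)=1/(K^2\log K)$. By an affine change of variables, a polynomial $Q$ of degree at most $K$ with $0\le Q\le H$ on $[0,z(\tau)]$ satisfies
\[
Q\le H\,\frac{1+\cosh(K\phi)}2=H\cosh^2(K\phi/2)\le He^{K^2\phi^2/4}\le HG\qquad\text{on }[0,1].
\]
Let $(f,\alpha_+,\alpha_-)$ be admissible. Apply this bound to $f$, viewed as a polynomial in $z$, with $H=(1+\alpha_+)\tau$. It gives $B\le f(B)\le(1+\alpha_+)\tau G$, so $1+\alpha_+\ge\Lambda$. If $\alpha_-<1$, apply it also to $-f(-t)$, which lies between $(1-\alpha_-)t$ and $t$ for $0\le t\le B$. This gives $(1-\alpha_-)B\le\tau G$. In all cases $\alpha_-\ge1-1/\Lambda$, and so $\Gamma\ge\Phi(\Lambda)$.

\emph{Upper bound.} Let $n=2\lfloor K/6\rfloor$, and now put $\tau=2\log n$ and $\Lambda=\max\{B,\tau\}/(\tau-1)$. Again $\Lambda\ge1$ and $\Lambda=(1+o(1))\lambda$. Since $n$ is even,
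\[
R(z)=\frac{\sin(n\arcsin z)}{n\sqrt{1-z^2}}
\]
is $\pm1/n$ times the Chebyshev polynomial of the second kind of degree $n-1$. It is odd, $|R|\le1$ on $[-1,1]$, and $R(\pm1)^2=1$. From $|\sin n\phi|\le\min\{1,n|\sin\phi|\}$ and $(1-z(t)^2)^{-1}\le e^t$ for $t\ge0$, we obtain
\begin{equation}\label{eq:R}
R(z(t))^2\le e^t\min\{n^{-2},\,z(t)/n\}\qquad(t\ge0).
\end{equation}
Let $h(t)=\int_0^t(1-R(z(s))^2)\,ds$. Since $ds=2\,dz/(1-z^2)$, this is an odd polynomial in $z(t)$ of degree $2n-3$. It is nondecreasing, and $h(t)\le t$ for $t\ge0$. For $0\le t\le\tau$, \eqref{eq:R} and convexity give $t-h(t)\le(e^t-1)/n^2\le t/\tau$. By monotonicity, $h(t)\ge t/\Lambda$ on all of $[0,B]$.

Set $r=\lceil\frac14\log_2n\rceil$, $\epsilon=n^{-1/5}$ and $b=(\Lambda-1+\epsilon)/(1-\epsilon)$, and define
\[
\chi=z\left(\frac{1+z}2\right)^{r},\qquad f=h\,(1+b\chi).
\]
The degree of $f$ in $z$ is $2n-2+r\le K$. We check \eqref{eq:adm} in three ranges, always with $|t|\le B$.
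\begin{itemize}
\item If $t\ge\frac12\log n$, then $\chi\ge1-(r+2)n^{-1/2}\ge1-\epsilon$. Hence $f\ge\Lambda h\ge t$.
\item If $0\le t\le\frac12\log n$, then \eqref{eq:R} gives $h\ge t(1-z/\sqrt n)$. Also $b\chi\ge\epsilon2^{-r}z\ge2z/\sqrt n$. Since $(1-x)(1+2x)\ge1$ for $0\le x\le1/2$, we get $f\ge t$.
\item If $t<0$, then $0\le h-t\le(1-1/\Lambda)|t|$ and $0\le h\chi\le2^{-r}|t|$.
\end{itemize}
In the first two ranges we also have $f\le(1+b)t$. Thus $f$ is admissible with $\alpha_+=b$ and $\alpha_-=1-1/\Lambda+b2^{-r}$. Since $1+b=\Lambda/(1-\epsilon)$, it follows that $\Gamma\le(1+o(1))\Phi(\Lambda)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}
\begin{proof}
We use the standard analysis of least squares over a finite class. Fix $j$ and $g\in\G$, and put $v=\E_{\pi_0}(g-g_j)^2$. For one sample, let $X=(g-\psi)^2-(g_j-\psi)^2$. Then $\E X=v$, $|X|\le4S^2$ and $\E X^2\le16S^2v$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we obtain
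\[
\E\,e^{-X/(32S^2)}\le1-\frac{v}{64S^2}.
\]
The function $g$ can be selected only if the sum of the $N$ copies of $X$ is nonpositive. This has probability at most $e^{-Nv/(64S^2)}$. By a union bound, with probability at least $1-\delta$,
\[
\E_{\pi_0}(\widehat g_j-g_j)^2\le\frac{64S^2\log((m+1)|\G|/\delta)}N\qquad\text{for all }j.
\]
The Cauchy--Schwarz inequality then gives $|\E_\pi(\widehat g_j-g_j)|\le8Sr_N$ whenever $\mathcal C(\pi)\le C$, and Lemma~\ref{lem:cert} applies. For two Bradley--Terry labels, $S=2+c_B\le2+B$ and $\Gamma\ge\max\{1,0.58B-1\}$. Hence $S/\Gamma\le5.5$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stat}}
\begin{proof}
Take $n$ prompts and $C$ responses, with $d_0$ and $\pi_0$ uniform and $\Pi$ unrestricted. The protected groups have zero utility and $\Delta_j=0$. Put $\theta=\sqrt{Cn\log C/(12N)}<1$. Instances are indexed by maps $s:\X\to\A$. A member of the target group has utility $B\,\mathbf 1\{a=s(x)\}$ with probability $\theta$, and zero utility otherwise. Then $J_1=\theta B$ and $\mathcal C(\pi^*)=C$. Let $\G$ consist of the zero function and the $C^n$ possible functions $g_1$.

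Fix a prompt $x$ and the values of $s$ at the other prompts. Let $\mathbb P_s$ be the law of the data, and let $\mathbb Q$ be its law when all utilities at $x$ are set to zero. For one sample, the two conditional laws of the labels differ only if the prompt is $x$ and exactly one of the responses is $s(x)$. This event has probability at most $2/(nC)$. On it, the labels are uniform on four outcomes under $\mathbb Q$. Under $\mathbb P_s$ they follow a mixture that gives weight $1-\theta$ to the uniform law, so the conditional $\chi^2$ divergence is at most $3\theta^2$. Therefore
\[
1+\chi^2(\mathbb P_s\|\mathbb Q)\le\exp\left(\frac{6N\theta^2}{nC}\right)=\sqrt C.
\]
By the Cauchy--Schwarz inequality, $\E_{\mathbb P_s}\widehat\pi(s(x)\mid x)\le C^{1/4}\bigl(\E_{\mathbb Q}\widehat\pi(s(x)\mid x)\bigr)^{1/2}$. The law $\mathbb Q$ does not depend on $s(x)$, so by Jensen's inequality the average of this bound over $s(x)$ is at most $C^{-1/4}\le1/(2\Gamma)$. Averaging over $x$ and the rest of $s$, we find an instance with $\E W_1(\widehat\pi)\le\theta B/(2\Gamma)$. Since $\Gamma\le3B$ for $B\ge1$, the shortfall from $J_1/\Gamma$ is at least $\theta/6$. Finally, $6\sqrt{12}<21$.
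\end{proof}

\subsection{Proof of Proposition~\ref{prop:distinct}}
\begin{proof}
Fix an annotator and a prompt. Let $U,U',U''$ be the utilities of three independent reference responses, and define
\[
\zeta(b)=\E\,z(b-U),\qquad V=\E\,\zeta(U)^2.
\]
We first show that
\begin{equation}\label{eq:triple}
\tfrac13\,\E\,z(U-U')^2\le V\le\kappa\,\E U.
\end{equation}
Sort the three utilities as $U_1\ge U_2\ge U_3$ and put $z_{ik}=z(U_i-U_k)$. By exchangeability, $3V=\E\Sigma$, where
\[
\Sigma=z_{12}z_{13}-z_{12}z_{23}+z_{13}z_{23}=z_{13}^2-\xi\omega,\qquad\xi=z_{13}-z_{12},\quad\omega=z_{13}-z_{23}.
\]
The function $z$ is increasing and subadditive on $[0,\infty)$, so $\xi,\omega\ge0$ and $\xi+\omega\le z_{13}$. Hence $\Sigma\le z_{13}^2\le\kappa(U+U'+U'')$, which gives the upper bound in \eqref{eq:triple}. The lower bound follows from
\[
3\Sigma-(z_{12}^2+z_{23}^2+z_{13}^2)=2z_{13}(\xi+\omega)-\xi^2-\omega^2-3\xi\omega\ge\xi^2+\xi\omega+\omega^2\ge0.
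\]

The identity $z(s)-z(s')=z(s-s')(1-z(s)z(s'))$ gives $|z(s)-z(s')|\le2|z(s-s')|$. For every $b\in[0,B]$, it follows from \eqref{eq:triple} that
\[
0\le\E\,z(b-U)^2-\zeta(b)^2=\tfrac12\,\E\bigl(z(b-U)-z(b-U')\bigr)^2\le6V.
\]
With $f=2z+c_Bz^2$, we conclude that
\[
\E f(b-U)\le2\zeta(b)+c_B\zeta(b)^2+6c_BV\le\E f(b-U)+6\kappa c_B\,\E U.
\]
Put $b=u(x,a)$ and average over the annotator, the prompt and $a\sim\pi(\cdot\mid x)$. The middle expression becomes $\E_\pi g_j$, and Lemma~\ref{lem:sandwich} bounds the outer expressions. This proves the first claim.

Lemma~\ref{lem:cert} uses only these two inequalities, and sample means estimate the new $g_j$ at rate $N^{-1/2}$. As in the proof of Theorem~\ref{thm:main}, the distortion is at most $\Gamma+6\kappa c_B\le2+8\kappa B$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rank}}
\begin{proof}
Take one prompt, responses $0,1,\dots,m+1$, and $\Pi$ unrestricted. Give the cube $[0,B]^{m+2}$ of utility vectors its uniform probability measure. Let $L$ be the span of the Plackett--Luce probabilities of all rankings, viewed as functions of $u$. It contains the constants. Its elements extend to bounded real-analytic functions on $\mathbb R^{m+2}$. By the identity theorem, none of them equals $u_i-u_0$ on the cube, for any $i\ge1$.

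Let $h_i\ne0$ be the residual of $u_i-u_0$ after orthogonal projection onto $L$. It is continuous, hence bounded on the cube. For a small $\epsilon>0$, common to all $i$, let $H_i$ be the distribution with density $1+\epsilon h_i$. The uniform measure on the cube produces a uniform ranking, by symmetry. Since $h_i\perp L$, so does $H_i$. On the other hand,
\[
\E_{H_i}[u_i-u_0]=\epsilon\|h_i\|_2^2\eqqcolon v\in(0,B],
\]
and $v$ does not depend on $i$, again by symmetry.

In instance $i$, half of group $j$ has utility $v$ at response $j$ and $0$ elsewhere. The other half has zero utility if $j=i$, and follows $H_i$ otherwise. Zero utility also produces a uniform ranking, so the law of the data does not depend on $i$. With $\Delta=v/2$, we have $W_j(i)-W_j(0)=\Delta$ for all $j$, and $W_i(\pi)=\Delta\,\pi(i)$. Choose $\pi_0$ and the $\Delta_j$ as in the proof of Theorem~\ref{thm:main}, so that response $i$ is feasible and $J_i\ge(1-3\xi)\Delta$. Averaging over $i$ shows that a learner with distortion at most $D$ has $(1-3\xi)/D\le1/(m+1)$. Let $\xi\to0$.
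\end{proof}

\end{document}
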